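# Frugal Streaming Against an Adversary: For Deterministic Comparison-Based Medians, Memory Comes in Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Frugal streaming algorithms estimate a median with one or two units of memory, and their guarantees assume a stochastic stream. We ask what so little memory can guarantee on every stream. We study deterministic comparison-based algorithms that store a fixed number $k$ of stream items and are not charged for counters. We measure the *depth* of the answer, which is its rank counted from the nearer extreme.

We determine the best depth on streams of $n$ items, up to factors depending only on $k$. One stored item guarantees only depth $1$. For every $r\ge1$, the best depth is $\Theta(n^{r/(r+1)})$ with $2r$ items and $\Theta((n\log n)^{r/(r+1)})$ with $2r+1$ items. Thus only every second item improves the exponent. In the same model we determine, within a logarithmic factor, the stream length needed to find an item with $u$ items at or below it and $v$ at or above it.

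## 1 Introduction

A network monitor may want a typical packet size for every source address, and a web service may want a typical delay for every user. With millions of groups, each group gets only a few memory locations. Ma, Muthukrishnan and Sandler [8] named this setting *frugal streaming*. They gave quantile estimators with one and two units of memory, and analyzed the first on independent samples.

They also observed that their estimator can be arbitrarily bad on worst-case streams, and expected other frugal algorithms to meet similar obstacles. The known lower bounds support this. A deterministic comparison-based algorithm needs $\Omega(\log n)$ stored items to find the median within a small constant fraction of the ranks [1].

This leaves open how bad the answer must be. An item with $n^{0.9}$ items on each side is a poor approximate median, yet fewer than $n^{0.9}$ outliers can never push it outside the range of the other data. So we ask: *how far from the extremes can one, two, or $k$ memories keep the answer?*

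Let $D_k(n)$ be the largest depth that a deterministic comparison-based algorithm storing $k$ items can guarantee on all streams of length $n$. Counters are not charged. Our lower bounds allow any number of them, and our algorithms use $O(k)$ counters of $O(\log n)$ bits. For fixed $k$ we obtain the following.

- We determine the order of $D_k(n)$ (Theorem 1). The first values are:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| order of $D_k(n)$ | $1$ | $n^{1/2}$ | $(n\log n)^{1/2}$ | $n^{2/3}$ | $(n\log n)^{2/3}$ | $n^{3/4}$ |

- We treat unequal targets $u,v\ge2$ on the two sides of the answer. For $k\ge2$ the required stream length is $\min_{p+q=k}\max(vu^{1/p},uv^{1/q})$ within a logarithmic factor (Theorem 2). This explains the pairing: memory is divided between the two sides, and for equal targets the smaller share sets the exponent.

- We attain the optimal order of depth at every point of the stream, without knowing $n$ and without storing another item (Theorem 3).

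Section 2 fixes the model. Section 3 gives the algorithms, and Section 4 analyzes them and proves matching lower bounds. Section 5 contains the two extensions. Section 6 compares with earlier work, and Section 7 concludes.

## 2 Background and Notations

Stream items come from an unbounded totally ordered domain, say the reals. One *unit of memory*, or *register*, holds one item. A *$k$ unit algorithm* is deterministic and holds at most $k$ items between arrivals. When an item arrives, the algorithm may compare the items present, including the new one, and then chooses which to keep. It has no other access to their values, but it may remember all comparison outcomes. It outputs a stored item.

The *depth* of $x$ in the stream $s_1,\dots,s_n$ is
$$\min\big(|\{i:s_i\le x\}|,\ |\{i:s_i\ge x\}|\big).$$
Constants in asymptotic notation depend only on $k$.

Our algorithms work with *records*. A record is a stored item $x$ with three counters $g,h,\tau$. It stands for a set of $\tau$ stream positions, at least $g$ of which hold items $\le x$ and at least $h$ of which hold items $\ge x$. Different records stand for disjoint sets. A new item is a record with $g=h=\tau=1$. There are three operations.

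- **Max** combines two records and keeps the larger item. The counters become $g+g'$, $\min(h,h')$ and $\tau+\tau'$.
- **Min** keeps the smaller item. The counters become $\min(g,g')$, $h+h'$ and $\tau+\tau'$.
- **Wait**$(R,G,H)$ reads items while the record $R$ has $g<G$ and $h<H$. Each item is compared with $x$, counted in $\tau$ and in one of $g,h$, and dropped.

A wait needs no additional register. It reads at most $G$ items plus the increase in $h$, and at most $G+H$ in all. Combining a record with an empty register just stores the record there.

## 3 Frugal Streaming Algorithms

We first show how to produce a record with $g\ge u$ and $h\ge v$. We then show how an odd unit of memory helps when $u=v$.

### 3.1 2 Unit Memory Algorithm

**Algorithm 1.** Read $v$ blocks of $u$ items. Compute the Max of each block in register $X_1$, and keep the Min of these maxima in register $Y_1$.

The result has $g=u$, $h=v$ and $\tau=uv$. Two units therefore give depth $\lfloor\sqrt n\rfloor$.

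**Example 3.1.** *Take $u=v=3$. On the stream $4,2,1,5,9,3,8,6,7$ the block maxima are $4,9,8$, and the answer is $4$. On the ascending stream $1,\dots,9$ the answer is $3$, whose depth is exactly the guarantee.*

### 3.2 $p+q$ Unit Memory Algorithm

Max adds the counts $g$, but it keeps $h$ large only if both records have large $h$. Waiting makes one of the two counts large, and the stream decides which. We therefore keep registers ready for both outcomes.

Let $p,q\ge2$, and put
$$T=\max(vu^{1/p},uv^{1/q}),\qquad A=T/u,\qquad B=T/v.$$
Then $A,B\ge1$, $u\le B^p$, $v\le A^q$ and $AB\le T$. Give the registers $X_1,\dots,X_p$ and $Y_1,\dots,Y_q$ the *scales*
$$s(X_i)=\min(T,AB^i),\qquad s(Y_j)=\min(T,BA^j).$$
A register is *final* if its index is at least $2$ and its scale is $T$. In particular $X_p$ and $Y_q$ are final.

**Algorithm 2.** Repeatedly run Algorithm 1 in $X_1,Y_1$ with targets $\lceil B\rceil,\lceil A\rceil$, and release the result from $Y_1$. A record $R$ released from a register of scale $s$ is routed as follows.

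1. Let $X$ be the first of $X_2,\dots,X_p$ that is final or has scale greater than $s$. Choose $Y$ among $Y_2,\dots,Y_q$ in the same way.
2. Run Wait$(R,\ s(Y)/A,\ s(X)/B)$, with $R$ still in its old register.
3. If $h\ge s(X)/B$, move $R$ into $X$ by Max. Otherwise move it into $Y$ by Min.
4. If the receiving register is not final and its $\tau$ has reached its scale, release and route its record.

### 3.3 $2r+1$ Unit Memory Algorithm

With an odd unit, we fill each Max register in $\ell$ *stages* and double the required $h$ from one stage to the next. Every stage contributes equally to $g$, while the last stage dominates the number of items read. This gains a factor $\ell$ in each Max register.

Fix $r\ge1$. For an integer $\ell\ge1$ put
$$\lambda=2^{r\ell},\qquad W=\lambda^{r^2+1},\qquad L_j=(W\ell)^j,$$
$$\sigma_j=\lambda^{r(r-j)},\qquad G_j=\sigma_jL_j,\qquad P_j=W^j\lambda^{j-r-1}.$$
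The registers are $X_1,\dots,X_r$ and $Y_0,\dots,Y_r$. Register $X_j$ has a *load*, initially $0$, and a threshold $H_j$, initially $P_j$. Set $H_{r+1}=\infty$. The operation Take empties a register and returns its record. On $X_j$ it also resets $H_j$ to $P_j$.

**Algorithm 3.**

```
repeat
    Y_0 = Min of the next H_1 items
    ToX(1, Take(Y_0), 1)

ToX(j, R, μ):
    X_j = Max(X_j, R);  load_j = load_j + μ
    if load_j < W then return
    load_j = 0                                  // a stage ends
    last = (H_j == 2^(ℓ-1) P_j)
    if last then Wait(X_j, G_j, H_{j+1}) else Wait(X_j, G_j, 2 H_j)
    if g(X_j) ≥ G_j then ToY(j, Take(X_j))
    else if last    then ToX(j+1, Take(X_j), 1)
    else H_j = 2 H_j

ToY(j, R):
    Y_j = Min(Y_j, R)
    if j == r or τ(Y_j) < G_{j+1} then return
    Wait(Y_j, G_{j+1}, H_{j+1})
    if g(Y_j) ≥ G_{j+1} then ToY(j+1, Take(Y_j))
    else ToX(j+1, Take(Y_j), σ_j)
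```

## 4 Analysis

We first bound the number of items the algorithms read. We then construct an adversary that forces the same bounds on every algorithm.

### 4.1 Approaching Speed

In each algorithm, every position read so far belongs to exactly one stored record. The number of items read is thus the sum of the counters $\tau$.

**Lemma 1.** *For $p,q\ge1$, a $p+q$ unit algorithm produces a record with $g\ge u$ and $h\ge v$ from $O(\max(vu^{1/p},uv^{1/q}))$ items.*

*Proof.* If $p=1$ or $q=1$, use Algorithm 1. Otherwise use Algorithm 2. We claim that a record released at scale $s$ satisfies
$$s\le\tau=O(s),\qquad \tau=O(Ag),\qquad \tau=O(Bh).\tag{1}$$
This holds for $Y_1$, where $s=AB$. We proceed by increasing scale.

In step 1, the predecessor of $X$ has scale at most $s$, so $s(X)\le Bs$. Likewise $s(Y)\le As$. The wait therefore reads at most $2s\le2\tau$ items and preserves (1).

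Consider a register $X_i$ with $i\ge2$. Max adds both $g$ and $\tau$, so its record has $\tau=O(Ag)$. Its record also has $h\ge s(X_i)/B$. If $X_i$ is not final, it receives records only from smaller scales, and $\tau<s(X_i)$ before each delivery. Hence $\tau=O(s(X_i))=O(Bh)$, which gives (1) on release. The registers $Y_j$ are symmetric.

The registers that are not final account for $O(T)$ items in total. A final $X_i$ has $h\ge T/B=v$ and $g=\Omega(\tau u/T)$. A final $Y_j$ has $g\ge u$ and $h=\Omega(\tau v/T)$. After $CT$ items, with $C$ a large enough constant, one of them meets both targets. ∎

**Lemma 2.** *Let $v\ge L_r$. After $O(Wv)$ items, Algorithm 3 has a record in $Y_r$ with $g\ge L_r$ and $h\ge v$.*

*Proof.* We always have $P_j\le H_j\le\lambda P_j$. Together with $\ell^r\le\lambda$, this gives
$$H_j\le L_j\le G_j\le WP_j,\qquad \sigma_j\le W\qquad(1\le j\le r),\tag{2}$$
$$WH_j\le P_{j+1},\qquad G_{j+1}\le\sigma_jP_{j+1}\qquad(1\le j<r).\tag{3}$$
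Put $G_{r+1}=WL_r$. By (2) and (3), the sequence $G_j$ is nondecreasing.

*The counts.* By induction, a record delivered to $X_j$ with load $\mu$ has $g\ge\mu L_{j-1}$ and $h\ge H_j$. Indeed, the record in $X_j$ then always has $h\ge H_j$, and after its $\ell$-th stage it has $g\ge\ell WL_{j-1}=L_j$. Every record in $Y_j$ has $g\ge G_j=\sigma_jL_j$. The waits ensure $h\ge H_{j+1}$ on delivery to $X_{j+1}$. Since $G_r=L_r$, the wait after the last stage of $X_r$ reads nothing, and $X_{r+1}$ is never called.

*The lengths.* We prove two statements by induction in the order $X_1,Y_1,X_2,\dots$:

- (X) A record delivered to $X_j$ with load $\mu$ has $\tau=O(\mu H_j)$.
- (Y) A record delivered to $Y_j$ has $\tau=O(Wh)$ and $\tau=O(G_{j+1})$.

Statement (X) is clear for $j=1$.

Consider a record leaving $X_j$. A stage receives load less than $2W$, so its deliveries add $O(WH_j)$ to $\tau$. The wait after any stage but the last adds at most $G_j+2H_j=O(WH_j)$. The thresholds double, so before the wait of the last stage we have $\tau=O(WH_j)=O(Wh)$. That wait adds at most $G_j\le WH_j$ plus the increase in $h$, so $\tau=O(Wh)$ persists.

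If $j<r$, then (3) and (2) also give
$$\tau=O(WH_j+H_{j+1})=O(H_{j+1})=O(G_{j+1}).$$
If $j=r$, then $\tau=O(WH_r)=O(G_{r+1})$. The record thus satisfies (X) or (Y) at its destination.

Now consider $Y_j$. Min adds both $h$ and $\tau$, so its record has $\tau=O(Wh)$. If $j<r$, then $G_{j+1}\le\tau=O(G_{j+1})$ when its wait starts. The wait reads at most $G_{j+1}+H_{j+1}\le2\tau$ items, so both bounds on $\tau$ persist. This gives (Y) at $Y_{j+1}$. By (3) it also gives (X) at $X_{j+1}$, with $\mu=\sigma_j$.

All registers other than $Y_r$ therefore account for $O(WL_r)$ items, and $Y_r$ has $h=\Omega(\tau/W)$. The lemma follows. ∎

### 4.2 Optimality

Fix a $k$ unit algorithm. It can ignore items that it holds, so we may assume that it discards nothing in the first $k$ steps and exactly one item in each later step.

The adversary specifies only the position of each new item among the stored items. Each present item $x$ has two numbers, $\mathrm{lo}(x)$ and $\mathrm{hi}(x)$. When $z$ arrives between stored neighbours $x<y$, set
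$$\mathrm{lo}(z)=\mathrm{lo}(x)+1,\qquad \mathrm{hi}(z)=\mathrm{hi}(y)+1,$$
where a missing neighbour contributes $0$. Also add $1$ to $\mathrm{hi}$ of every stored item below $z$, and to $\mathrm{lo}$ of every stored item above $z$. Along the sorted list of present items, $\mathrm{lo}$ strictly increases and $\mathrm{hi}$ strictly decreases.

**Lemma 3.** *Let $x$ be the output of such a run. Some stream of distinct items produces this run and has exactly $\mathrm{lo}(x)$ items $\le x$. Some stream of distinct items produces this run and has exactly $\mathrm{hi}(x)$ items $\ge x$.*

*Proof.* Let $\preceq$ be the partial order generated by the relations between simultaneously present items. Inserting $z$ between neighbours $x'\prec y'$ creates no relation between older items. The down-set of $z$ is that of $x'$ together with $z$. The down-set of a stored item gains $z$ exactly when that item lies above $z$.

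By induction, $\mathrm{lo}(x)$ is the size of the down-set of $x$. Every linear extension of $\preceq$ produces the same run, and one of them lists this down-set first. The argument for $\mathrm{hi}$ is symmetric. ∎

**The two stacks.** The adversary cuts the sorted list of present items into a *left stack* and a *right stack*. The *level* of a left item is its position counted from the smallest item. The level of a right item is counted from the largest. So the tops of the stacks meet at the cut.

Let $a$ be $\mathrm{lo}$ of the left top and $b$ be $\mathrm{hi}$ of the right top, with value $0$ for an empty stack. Then
$$\text{every stored item has }\mathrm{lo}\le a\ \text{ or }\ \mathrm{hi}\le b.\tag{4}$$

A *flip* at $x$ moves the cut past $x$. It transfers $x$, and the items of higher level in its stack, to the other stack. A flip at a left item lowers $a$ and raises $b$ by the *price* $\pi(x)=\mathrm{hi}(x)-b\ge1$. Symmetrically, a right item has price $\mathrm{lo}(x)-a$.

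Each item also carries an integer *weight* and an integer *credit*. The weight measures the algorithm's progress, and the credit pays for flips that erase it.

**The strategy.** The parameters are integers $p,q\ge0$ with $p+q=k-1$, and reals $W_L,W_R\ge2k(k+1)$. Write $W$ for the parameter of the stack concerned. Each step has three parts.

1. *Push.* Insert the new item at the cut, with weight $1$ and credit $1$. Put it on the left stack if that stack has at most $p$ items. Otherwise put it on the right stack, which then has at most $q$ items.
2. *Merge.* If the algorithm discards nothing, or discards a top, the step ends. Otherwise it discards an item at some level $i$, with weight $w_1$ and credit $c_1$. The item $x$ at level $i+1$, with weight $w_2$ and credit $c_2$, drops to level $i$ and *absorbs* it. Give $x$ the weight $w=w_1+w_2$ and the credit $c=c_1+\delta$, where $\delta=c_2+\pi(x)$. We call this a merge at level $i$.
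3. *Paid flip.* If $\delta<c/W$, flip at $x$ and set the weights and credits of all transferred items to $0$.

For $k=2r$ we also use an *even variant*, with $p=r$, $q=r-1$ and $W_L=W_R$. At merges of level at least $r$, it replaces rule 3 by the following rule.

3′. *Free flip.* If $\pi(x)\le w/2$, flip at $x$. The former top of the stack gets this price as its weight and gets credit $c$. All other transferred items get weight and credit $0$.

Put $\Lambda=7k(k+1)n$.

**Lemma 4.** *Under either strategy, the credit created in $n$ steps is at most $\Lambda$. Moreover,*
$$a\le\Lambda/W_R+(\text{total left weight}),\qquad b\le\Lambda/W_L+(\text{total right weight}).$$

*Proof.* Let $C$ be the credit created. It equals $n$ plus the sum of the prices $\pi(x)$ over all merges. Let $F_L$ and $F_R$ be the total prices of paid flips at left and right items.

A paid flip destroys credit at least $c>W\delta\ge W\pi(x)$. Hence
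$$F_L\le C/W_L,\qquad F_R\le C/W_R,\qquad F_L+F_R\le\frac{C}{2k(k+1)}.$$
A free flip lowers the total weight by at least its price, and only pushes raise the total weight. So free flips have total price at most $n$.

Let the *clock* $Z$ be the number of pushes so far plus the sum of all decreases of $a$ and of $b$ so far. Only pushes and flips increase $a$ or $b$, and both start at $0$ and stay nonnegative. Thus $Z\le3n+F_L+F_R$.

We claim that the price of an item is at most the advance of the clock since just before it joined its current stack. Consider a left item. If it joined by a push, its price was then $1$. If it joined by a flip, its $\mathrm{hi}$ was at most the old $b$, so its price was at most the decrease of $b$. Afterwards its price rises only by at most $1$ per push, and by decreases of $b$. Right items are symmetric, so the claim holds.

During one stay in a stack, an item absorbs at most $k$ others, because its level falls each time. At most $k+1$ items are present at once. The prices at merges therefore sum to at most $k(k+1)Z$, and
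$$C\le n+3k(k+1)n+C/2.$$
This gives $C\le\Lambda$.

Finally, let $y_1,y_2,\dots$ be the right items in order of level. At all times
$$\mathrm{hi}(y_i)\le F_L+w(y_1)+\dots+w(y_i),$$
where $F_L$ counts the flips made so far. Pushes and discards preserve this. Items arriving by a flip of price $\pi$ have $\mathrm{hi}\le b+\pi$. A paid flip adds $\pi$ to $F_L$, and a free flip puts weight $\pi$ on the arriving item of lowest level. The bound on $b$ follows, and $a$ is symmetric. ∎

**Lemma 5.** *Under rules 1–3, after $n$ steps,*
$$a\le\frac{\Lambda}{W_R}+(p+1)(1+W_L\ln\Lambda)^p,\qquad b\le\frac{\Lambda}{W_L}+(q+1)(1+W_R\ln\Lambda)^q.$$

*Proof.* Consider the left stack, and put $M=1+W_L\ln\Lambda$. Pushes land at level at most $p+1$, and flipped items arrive with weight $0$. So weights are $0$ at levels beyond $p+1$, and at most $1$ at level $p+1$.

We claim that after each step, an item of positive weight $w$ and credit $c$ at level $i\le p$ has $c\ge1$ and
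$$w\le M^{p-i}(1+W_L\ln c).\tag{5}$$
Since $c\le\Lambda$, this implies $w\le M^{p+1-i}$.

A pushed item satisfies (5). So does an item that drops from level $i+1$ without gaining weight, since its weight is at most $M^{p-i}$. The remaining case is a merge at level $i$ with $w_1>0$ and no flip. There $w_2\le M^{p-i}$ and
$$\ln c-\ln c_1\ge\delta/c\ge1/W_L,$$
so (5) is preserved.

The total left weight is therefore at most $(p+1)M^p$. The right stack is symmetric, and Lemma 4 completes the proof. ∎

For even $k$, free flips remove the logarithms.

**Lemma 6.** *Let $k=2r$. Under the even variant with $W_L=W_R=W$, after $n$ steps,*
$$\max(a,b)\le\Lambda/W+2k\sqrt{(4W)^{r-1}\Lambda}.$$

*Proof.* Call an item *inner* if its level is at least $r$. We first show that the following holds after each step.

> (J) At most two inner items have positive weight, and at most one has weight greater than $1$.

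This holds during the first $k$ steps. An old item can become inner only through a paid flip, which gives it weight $0$. A free flip moves only inner items. It lowers one weight $w\ge2$ and erases the other weights it moves.

Suppose that at most two inner items have positive weight after a push. If those two merge, at most one positive inner weight remains. No other event increases either count in (J).

Suppose instead that three inner items have positive weight after a push. Then the new item is inner. By rule 1 the stacks now have heights $r$ and $r+1$, so these three are the only inner items. There are three cases.

- The algorithm discards a top or an item that is not inner. Then one of the three disappears or ceases to be inner, and the other two gain no weight.
- The two inner items of the taller stack merge, and the absorbing item is the new one. Its price is $1$ and $w\ge2$, so a free flip reduces the weight to $1$.
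- Those two items merge, and the absorbing item is old. Then the only other inner item is the new one, of weight $1$.

This proves (J). Since a new item has weight $1$, every merge at level at least $r$ has $\min(w_1,w_2)\le1$.

Put $K_i=4$ for $i\ge r$, and $K_i=4WK_{i+1}$ for $i<r$. We claim that after each step, an item at level $i$ satisfies
$$w^2\le K_ic.\tag{6}$$
Pushes, paid flips and drops in level preserve this, so it remains to check merges.

In a merge at level $i\ge r$ with no flip, $2w_1w_2\le2w<4\pi(x)$. Hence $w^2\le4c_1+4c_2+4\pi(x)=4c$. After a free flip, the new weight is at most $w/2\le\max(w_1,w_2)\le2\sqrt c$, which satisfies (6) at every level.

In a merge at level $i<r$ with no flip, we have $c_2\le\delta$ and $\delta\ge c/W$. Therefore
$$w_2\le\sqrt{K_i}\,\frac{\sqrt\delta}{2\sqrt W}\le\sqrt{K_i}\,\frac{\delta}{2\sqrt c}\le\sqrt{K_i}\,\big(\sqrt c-\sqrt{c_1}\big).$$
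Adding $w_1\le\sqrt{K_ic_1}$ gives (6).

Each of the at most $k$ stored items thus has weight at most $\sqrt{K_1\Lambda}$. Now apply Lemma 4. ∎

**Theorem 1.** *For deterministic comparison-based algorithms, $D_1(n)=1$. For every fixed $r\ge1$,*
$$D_{2r}(n)=\Theta\big(n^{r/(r+1)}\big),\qquad D_{2r+1}(n)=\Theta\big((n\log n)^{r/(r+1)}\big).$$

*Proof.* Let $k=1$. If the stored item has $\mathrm{lo}=1$, insert the next item above it, and otherwise insert it below. By induction, whichever item is kept has $\mathrm{lo}=1$ or $\mathrm{hi}=1$. Lemma 3 gives $D_1(n)=1$.

For $k\ge2$ we may assume that $n$ is large. By Lemma 3 and (4), an algorithm cannot guarantee more than the final value of $\max(a,b)$.

Let $k=2r$. Lemma 1 with $p=q=r$ and $u=v=d$ gives depth $d$ from $O(d^{1+1/r})$ items. Lemma 6 with $W=n^{1/(r+1)}$ gives the matching bound.

Let $k=2r+1$. Apply Lemma 2 with $v=L_r$, taking the largest $\ell$ for which its bound on the length is at most $n$. Consecutive values of $\ell$ change $WL_r$ by a bounded factor, so $WL_r=\Theta(n)$ and $\ell=\Theta(\log n)$. Then $(W\ell)^{r+1}=\Theta(n\log n)$, and the depth $L_r=(W\ell)^r$ has the stated order. Lemma 5 with $p=q=r$ and $W_L=W_R=(n/\ln^rn)^{1/(r+1)}$ gives the matching bound. ∎

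## 5 Algorithm Extensions

For a quantile other than the median, the two sides of the answer need different numbers of items. Let $N_k(u,v)$ be the least $n$ for which some $k$ unit algorithm always outputs an item with at least $u$ stream items at or below it and at least $v$ at or above it.

**Theorem 2.** *Fix $k\ge2$. For integers $u,v\ge2$ let*
$$T=\min_{\substack{p+q=k\\ p,q\ge1}}\max\big(vu^{1/p},\,uv^{1/q}\big).$$
*For deterministic comparison-based algorithms, $N_k(u,v)$ is $O(T)$ and $\Omega(T/\log T)$.*

*Proof.* The upper bound is Lemma 1.

For the lower bound, read $u^{1/0}$ and $v^{1/0}$ as $\infty$. Let $p$ be the largest integer in $\{0,\dots,k-1\}$ with $vu^{1/p}\ge T$, and put $q=k-1-p$. Then $uv^{1/q}\ge T$, since otherwise the split $(p+1,q)$ would contradict the definition of $T$.

Suppose an algorithm succeeds at length $n$, so that $n\ge\max(u,v)$. Run rules 1–3 with $W_L=4\Lambda/v$ and $W_R=4\Lambda/u$. Both are at least $2k(k+1)$. By Lemma 3 and (4), the run ends with $a\ge u$ or $b\ge v$.

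If $a\ge u$, Lemma 5 gives
$$(p+1)(1+W_L\ln\Lambda)^p\ge3u/4>1.$$
So $p\ge1$ and $n\log n=\Omega(vu^{1/p})=\Omega(T)$. The case $b\ge v$ is symmetric. ∎

**Example 5.1.** *Take $u=m$ and $v=m^2$. Up to a logarithm, two or three units need $m^3$ items, four units need $m^{5/2}$, and five need $m^{7/3}$. For these unequal targets the fifth unit improves the exponent.*

Frugal estimators are meant to have an answer ready at all times. The usual doubling method would spend a register on the previous answer, which by Theorem 1 changes the order of the depth. We can keep that answer in a working register instead.

**Theorem 3.** *For every fixed $k$ there is a deterministic comparison-based $k$ unit algorithm that is not given the stream length and, after every $n$ items, can output an item of depth $\Omega(D_k(n))$.*

*Proof.* The case $k=1$ is trivial. For even $k$ let $d_i=2^i$. For odd $k$ let $d_i$ be the value of $L_r$ at $\ell=i$. The first target is reached after $O(1)$ items. We show how to turn a record with $g,h\ge d_i$ into one with $g,h\ge d_{i+1}$. Each run below starts with all other registers empty, and the carried record's $\tau$ is counted as $0$ in the analysis.

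For even $k\ge4$, wait until one count reaches $d_{i+1}$. Place the record in a final $X$ register if that count is $h$, and in a final $Y$ register otherwise. Then run Algorithm 2 with $p=q=k/2$ and $u=v=d_{i+1}$.

For $k=2$ or odd $k$, place the record in $Y_r$, where $r=\lfloor k/2\rfloor$. Run Algorithm 1 or 3 with the parameters for $d_i$ until $h\ge d_{i+1}$. Then run the algorithm for $d_{i+1}$ on the reversed order, again with this record in $Y_r$, until the other count reaches $d_{i+1}$.

In both cases the register holding the carried record has $g,h\ge d_i$ throughout. Since $d_{i+1}=O(d_i)$, Lemmas 1 and 2 bound the length of this phase by a constant times the length needed for target $d_{i+1}$. These lengths grow geometrically, so the theorem follows. ∎

## 6 Related Work and Algorithms to Compare

**Deterministic summaries.** The model that counts stored items and allows only comparisons goes back to Munro and Paterson [10]. Greenwald and Khanna [3] achieve rank error $\varepsilon n$ with $O(\varepsilon^{-1}\log\varepsilon n)$ items. Our $\mathrm{lo}$ and $n+1-\mathrm{hi}$ are their minimum and maximum possible ranks. The remedian of Rousseeuw and Bassett [11] also guarantees a growing depth, with storage at least logarithmic in $n$.

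**Lower bounds.** The closest earlier result is that of Cormode and Veselý [1], who improved on Hung and Ting [6]. They show that the Greenwald–Khanna bound is optimal, even for the median alone, when $\varepsilon$ is small enough [1, Theorem 6.1]. For fixed $k$, that statement rules out depth close to $n/2$ but does not give the growth of $D_k(n)$.

We borrow from these papers the idea of placing new items in a gap between stored ones, and the indistinguishability argument of Lemma 3. To our knowledge, the two-stack strategy and Algorithms 2 and 3 are new. We claim no novelty for the elementary Algorithm 1.

**Mediocre elements.** An item with prescribed numbers of items on each side is called *mediocre*, following F. Yao; see Dumitrescu [2]. That work counts comparisons. Theorem 2 concerns one pass with a fixed number of stored items.

**Other models.** With random arrival order, a constant number of items and counters gives rank error $o(n)$ [4, 9]. Randomized algorithms achieve error $\varepsilon n$ with $O(1/\varepsilon)$ items and constant failure probability [7]. On a bounded integer domain, deterministic algorithms can exploit the bits of the items [12], and $O(1/\varepsilon)$ words suffice [5]. Our lower bounds do not apply to these models. The estimators of [8] also lie outside our model, since they do arithmetic on their estimate.

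## 7 Conclusions and Future Directions

We have determined the order of the worst-case depth attainable by deterministic comparison-based algorithms with any fixed number of stored items. One item cannot avoid the extremes, and two reach depth of order $\sqrt n$. Each further pair improves the exponent, while an unpaired item gains a power of $\log n$.

Our constants depend on $k$, and we have not optimized them. Theorem 2 leaves a logarithmic gap for unequal targets. It would also be useful to know how many counter bits the optimal depths require, and what depth a randomized $k$ unit algorithm can guarantee as its failure probability tends to zero.
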